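# Tight Size Bounds for Estimating Inner Products of Sparse Vectors by Set Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SOS transformation of Zhao et al. turns sparse vectors into sets whose scaled overlap estimates the inner product. For vectors with at most $k$ non-zero entries in $[0,1]$, it needs sets of size $k^2/(4\varepsilon^2)$ to reach standard deviation $\varepsilon$. We ask how small the sets can be under any transformation whose estimate is an affine function of the overlap. For $\varepsilon\le1/4$, the answer is $\Theta(k^2/\varepsilon)$ for worst-case error and $\Theta(k^{3/2}/\varepsilon)$ for sub-Gaussian error. For fixed dimension and $k$, as $\varepsilon\to0$, we also determine leading constants. Worst-case error needs size $(k^2/4+O(k))/\varepsilon$, with exact constant $k(k+1)/4$ for odd $k$. Allowing a fixed failure probability per pair lowers this to $(1+o(1))k/(2\varepsilon)$. Transformations that treat queries and data alike, as SOS does, need size $(1+o(1))k^2/(16\varepsilon^2)$ for root-mean-square error $\varepsilon$. The main lower bounds use the fact that an overlap is an integer.**

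***Index Terms*—Maximum Inner Product Search, Sparse Vectors, Set Overlap, Lower Bounds**

## I. Introduction

Search engines for sets are mature, so it is attractive to reduce maximum inner product search (MIPS) to set overlap search. Zhao et al. [1] do this with the SOS transformation. It gives each coordinate $l$ tokens and keeps each token independently, with probability equal to the entry. The overlap of two such sets, divided by the *base* $l$, estimates the inner product without bias. A larger base reduces the error, but produces larger sets to store and hash.

This paper asks: *what is the best possible vector-to-set transformation?* We allow any universe of tokens, different maps for queries and data, shared randomness, and tokens that depend on the whole vector. We require only that the estimate be an affine function of the overlap.

A single product can be computed to within one token [2], so $k$ products can be computed to within $k$ tokens. The obvious lower bound is half a token, whatever $k$ is. The difficulty is the factor of $k$ between them. A transformation might let the coordinates share their remainders, so that the sum is rounded only once.

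We determine how far such sharing can go. It can halve the worst-case error at almost no cost in size, and sets of size near-linear in $l$ can do essentially no better. Yet if rare failures are allowed, a single rounding is achievable for large $l$. Our contributions are as follows.

- We prove that, for all $k$ and $\varepsilon\le1/4$, worst-case error needs size $\Omega(k^2/\varepsilon)$ and sub-Gaussian error needs size $\Omega(k^{3/2}/\varepsilon)$. The multiplier of [2] matches both bounds (Theorem 1).
- We prove an exact law for fixed dimension, $k$ and $\beta\ge1$. With sets of size $l^{\beta+o(1)}$, the optimal worst-case error tends to $\frac12\lceil k/(2\beta)\rceil$ tokens as $l\to\infty$. A new framework, RESET (residual-corrected sets), attains it (Theorem 2).
- We show that, for fixed dimension and $k$, a randomized form of RESET has error $\frac12+o(1)$ tokens with probability $1-o(1)$ on each pair. Its size is $(1+o(1))lk$, which is optimal (Theorem 3).
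- We show that, for root-mean-square error, SOS is asymptotically a factor of 4 from the best symmetric transformation (Theorem 4).

Section II discusses earlier work and Section III fixes the model. Section IV describes RESET, and Section V contains the proofs. Section VI compares the bounds and Section VII lists what remains open.

## II. Related Work

### A. Binary Representations of Inner Products

On one coordinate, SOS is the multiplier of stochastic computing [3]. The closest earlier work is Wu's [2]. He multiplies two numbers with error $O(1/l)$ by intersecting a prefix with an evenly spaced set, both deterministically and without bias. Lemma 1 applies this idea to each coordinate, and we do not claim it as new. His lower bound concerns the spacing of the possible estimates of one number. In our setting it gives only size $\Omega(k/\varepsilon)$ (Fact 1).

Asymmetric binary codes can be much shorter than symmetric ones for particular similarity matrices [4], and asymmetry also helps minHash [5]. With unrestricted decoders, the length of an inner product sketch is logarithmic in $1/\varepsilon$ for small $\varepsilon$ [6], [7], but such sketches are not overlap instances. Sao et al. [8] prove lower bounds for dithered scalar quantization of matrix products. Our bounds assume neither scalar quantization nor independent errors.

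### B. Tools from Complexity and Approximation Theory

Taking entrywise powers of a matrix with a small factorization is a standard device [9], [10]. The moment conditions in the proof of Theorem 2 are the Strang–Fix conditions [11], for which B-splines are known to have the shortest support [12]. We include a short proof of the form we need. Section IV-C adapts the sampling and interpolation method of Alman and Williams [13]. The trace estimate in Theorem 4 is in the spirit of the Welch bound [14].

## III. Preliminaries

Table I collects the notation. We write $\{z\}$ for the fractional part of $z$.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $X$ | Vectors in $[0,1]^d$ with at most $k\le d$ non-zero entries |
| $A(q)$, $B(x)$ | The sets of a query $q$ and a data vector $x$ |
| $l$, $b$ | The base and the offset |
| $S$ | The size of a transformation |
| $\Delta$ | The error, measured in tokens |

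### A. Problem Definition

**Definition 1 (Transformation).** *A transformation consists of a real base $l>0$, a real offset $b$, and two Borel maps $A,B$ from $X$ to finite subsets of a countable universe. The maps may use shared and private coins. The size $S$ is the largest cardinality of a set they can output. Put*
$$\Delta(q,x)=|A(q)\cap B(x)|-b-l\,q^\top x .$$
*The estimate $(|A(q)\cap B(x)|-b)/l$ then has error $\Delta/l$. The transformation is symmetric if, given the shared coins, $A$ and $B$ are independent runs of one randomized map.*

**Definition 2 (Optimal sizes).** *Each quantity below is the least size of a transformation that meets the stated condition for every pair $q,x\in X$.*

- $S_{\rm all}$: *it is deterministic and $|\Delta/l|\le\varepsilon$.*
- $S_{\rm sg}$: *$\mathrm E\exp(\lambda\Delta/l)\le\exp(\lambda^2\varepsilon^2/2)$ for all real $\lambda$.*
- $S_{\delta}$: *$\Pr[|\Delta/l|>\varepsilon]\le\delta$, where $0<\delta<1$.*
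- $S_{\rm sym}$: *it is symmetric and $\mathrm E(\Delta/l)^2\le\varepsilon^2$.*

**Example 1.** SOS is symmetric, has size $lk$, and has variance $\frac1l\sum_iq_ix_i(1-q_ix_i)$ [1, Lemma 2]. The maximum variance is $k/(4l)$, so standard deviation $\varepsilon$ costs size $k^2/(4\varepsilon^2)$, up to rounding $l$.

Each condition in Definition 2 implies the hypothesis of the next fact.

**Fact 1.** *Let $\varepsilon\le1/4$, and suppose every pair has $|\Delta/l|\le\varepsilon$ with positive probability. Then $l\ge1/(2\varepsilon)$, $S\ge l(k-2\varepsilon)$ and $|b|\le S+l\varepsilon$.*

*Proof.* The possible estimates are spaced $1/l$ apart, and the closed intervals of radius $\varepsilon$ around them cover $[0,1]$. If $2\varepsilon<1/l$, these intervals are disjoint and shorter than 1, which is impossible. The pair $q=x=0$ gives $-l\varepsilon\le b\le S+l\varepsilon$. A pair with inner product $k$ gives $S\ge b+l(k-\varepsilon)$. □

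### B. Protocols and Set Overlap

We use the rectangle property of communication protocols [15].

**Fact 2.** *Consider a deterministic protocol between the holders of $q$ and $x$, with fixed message lengths. Suppose each side sends at most $P$ bits, and the data side outputs an integer in $[0,G]$. Then the output equals the overlap of two sets, determined by $q$ and $x$ respectively, of size at most $G2^P$.*

*Proof.* Extend the protocol arbitrarily to messages that never arise. Use tokens $(\tau,t)$, where $\tau$ is a transcript and $1\le t\le G$. The query takes all tokens whose transcript is consistent with $q$. The data side takes those whose transcript is consistent with $x$ and whose $t$ is at most its output on $\tau$. At most $2^P$ transcripts are consistent with either input, and exactly one is consistent with both. □

### C. The Spread Transformation

For an integer $l$, round $lq_i$ to an adjacent integer $a_i$, and choose $\theta_i\in[0,1)$. Put $b=0$ and
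$$A(q)=\{(i,t):1\le t\le a_i\},$$
$$B(x)=\{(i,t):1\le t\le l,\ \lfloor tx_i+\theta_i\rfloor>\lfloor(t-1)x_i+\theta_i\rfloor\}.$$

**Lemma 1 (after [2]).** *This transformation has size at most $lk$. With nearest rounding and $\theta_i=1/2$, it has $|\Delta|\le k$. With unbiased random rounding and uniform $\theta_i$, all independent, it has $\mathrm E e^{\lambda\Delta}\le e^{k\lambda^2/4}$.*

The proof is in Section V-A.

## IV. The RESET Framework

RESET represents most of $l\,q^\top x$ exactly by a *core*. It then adds a few tokens that round the *residual* jointly across coordinates. In this section $d$ and $k$ are fixed, $l$ is a large integer, and implicit constants may depend on $d$ and $k$. Put
$$L=\lfloor\log_2l\rfloor,\qquad N=kL,\qquad \nu=\lceil2\log_2L\rceil .$$

### A. Core and Residual

Let $w_a=2^a$ for $0\le a<L$, and let $w_L=l-2^L+1$. These weights sum to $l$, and every integer in $[0,l]$ is the sum of a subset of them. So the query can write
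$$lq_i=\sum_{a=0}^Lw_au_{ia}+f_i,\qquad u_{ia}\in\{0,1\},\quad f_i\in[0,1).$$
The core has tokens $(i,a,t)$ with $1\le t\le w_a$. The set $A_0(q)$ contains those with $u_{ia}=1$, and $B_0(x)$ contains those with $t\le w_ax_i$. Both sets have size at most $lk$.

Let $I$ be a set of $k$ coordinates that contains the support of $q$. Then
$$l\,q^\top x-|A_0(q)\cap B_0(x)|=R+R', \tag{1}$$
where
$$R=\sum_{i\in I}\sum_{a<L}u_{ia}\{2^ax_i\},\qquad R'=\sum_{i\in I}\bigl(u_{iL}\{w_Lx_i\}+f_ix_i\bigr).$$
Order the pairs $(i,a)$ lexicographically and write $R=\sum_{t=1}^Nu_tv_t$. Let $\tilde v_t$ be $v_t$ cut to $\nu$ binary digits.

The *header* of $q$ consists of $I$, the bits $u_{iL}$, and the first $\nu$ digits of each $f_i$, for $i\in I$. It has $O(\log L)$ bits. From the header, the data side computes a value $\tilde R'\in[0,2k]$ within $k2^{-\nu}$ of $R'$. All truncations together change $R+R'$ by at most $(N+k)2^{-\nu}=O(1/L)$.

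### B. Correction by Blocks

Fix an integer $r\ge1$. Cut the $N$ terms of $R$ into $2r$ consecutive runs, each of length at most $\lceil N/(2r)\rceil$. Block $j$ consists of runs $2j-1$ and $2j$, and Algorithm 1 rounds its sum. Each side describes only half of the block. This is possible because consecutive values $\{2^ax_i\}$ share most of their digits.

> **Algorithm 1: Rounding block $j$**
> 1. The query side sends its header and the bits $u_t$ of run $2j-1$.
> 2. For each coordinate $i$ that run $2j$ meets, say at exponents $a_0,\dots,a_1$, the data side sends digits $a_0+1,\dots,a_1+\nu$ of $\{x_i\}$.
> 3. The query side sends $\sum u_t\tilde v_t$ over run $2j$.
> 4. The data side adds $\sum u_tv_t$ over run $2j-1$, adds $\tilde R'$ if $j=1$, and outputs the nearest integer.

We convert the $r$ protocols into sets by Fact 2, using disjoint universes, and add these sets to the core.

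**Lemma 2.** *For fixed $d,k,r$, this deterministic transformation has $b=0$, size at most $lk+l^{k/(2r)+o(1)}$, and $|\Delta|\le r/2+o(1)$.*

**Example 2.** Let $k=3$ and $r=2$. Each block covers the digits of one and a half coordinates. The correction adds $l^{3/4+o(1)}$ tokens, and the error is at most $1+o(1)$. A deterministic transformation that treats coordinates separately has error at least $3/2$. Indeed, the error of each coordinate takes every residue modulo 1, so its range has diameter at least 1.

### C. Correction by Sampling

Alternatively, a small sample can locate $R$ roughly, and a polynomial can finish the rounding. Let $M=\lceil N^{3/4}\rceil$. The query draws $M$ independent uniform indices from $\{1,\dots,N\}$. Its message $\alpha$ consists of the header, these indices, and the bits $u_t$ at these indices.

For $1\le j\le\nu$, let $v_{tj}$ be the $j$-th binary digit of $v_t$, and put
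$$W_j=\sum_{t=1}^Nu_tv_{tj},\qquad \hat W_j=\Bigl\lfloor\frac NM\sum_{t\text{ sampled}}u_tv_{tj}\Bigr\rfloor,\qquad Y_j=W_j-\hat W_j+M.$$
For $y\in\{0,\dots,2M\}^\nu$, let $F(y)$ be the integer nearest to
$$\tilde R'+\sum_j2^{-j}(y_j+\hat W_j-M).$$
Let $Q$ interpolate $F$ with degree at most $2M$ in each variable. For fixed $x$ and $\alpha$, each $Y_j$ is affine in $u\in\{0,1\}^N$. Hence, with $D=2M\nu$,
$$Q(Y)=\sum_{|J|\le D}c_J\prod_{t\in J}u_t .$$
Section V-A shows that the $c_J$ are integers, bounded in absolute value by an integer $C=N^{O(D)}$ independent of $x$ and $\alpha$.

We add tokens $(\alpha,J,z,t')$ with $z\in\{0,1\}$ and $1\le t'\le2C$. The query takes those with its own $\alpha$ and with $z=\prod_{t\in J}u_t$. For every $\alpha$, $J$ and $z$, the data side takes those with $t'\le C+zc_J$. The added overlap is $b+Q(Y)$, where the offset $b$ is $C$ times the number of sets $J$.

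**Lemma 3.** *For fixed $d,k$, this transformation has size at most $lk+l^{o(1)}$. Uniformly over pairs, $|\Delta|\le1/2+o(1)$ holds with probability $1-o(1)$.*

## V. Theoretical Analysis

We first prove the three lemmas above. We then derive the lower bounds and the optimal sizes, and finally treat symmetric transformations.

### A. Proofs for the Constructions

*Proof of Lemma 1.* A zero entry produces no tokens, and any other entry produces at most $l$. Coordinate $i$ contributes $\lfloor a_ix_i+\theta_i\rfloor$ to the overlap. Its error is
$$\bigl(\lfloor a_ix_i+\theta_i\rfloor-a_ix_i\bigr)+(a_i-lq_i)x_i,$$
which vanishes if $q_i=0$. In the deterministic version, each term has absolute value at most $1/2$. In the random version, each term has mean zero and lies in an interval of length 1, the first one conditionally on $a_i$. Hoeffding's lemma gives a factor $e^{\lambda^2/8}$ for each of at most $2k$ terms. □

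*Proof of Lemma 2.* The digits sent in Step 2 determine $\tilde v_t$ throughout run $2j$. They number at most $\lceil N/(2r)\rceil+k\nu$. The message in Step 3 is a multiple of $2^{-\nu}$ in $[0,N]$, so it has $O(\log L)$ bits. Thus each side sends $N/(2r)+O(\log L)$ bits, and the output lies in $[0,N+2k]$. By Fact 2, the blocks add $l^{k/(2r)}L^{O(1)}$ tokens. By (1), the error consists of $r$ roundings and the $O(1/L)$ truncation error. □

*Proof of Lemma 3.* Newton's formula gives
$$Q(y)=\sum_{\gamma\in\{0,\dots,2M\}^\nu}\phi_\gamma\prod_j\binom{y_j}{\gamma_j},$$
where $\phi_\gamma$ is an iterated difference of $F$. These differences are integers of absolute value at most $2^D\max|F|$, and $\max|F|=O(N)$. For every $u\in\{0,1\}^N$ we have $|Y_j|\le2N$. So $Q(Y)$ is an integer of absolute value $N^{O(D)}$.

By Möbius inversion, each $c_J$ is a signed sum of at most $2^D$ such values. This proves the claim about $C$. There are $N^{O(M)}$ messages and at most $(N+1)^D$ sets $J$. The number of added tokens is therefore $\exp(O(N^{3/4}\log^2N))=l^{o(1)}$.

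By Hoeffding's inequality, $|W_j-\hat W_j|>M$ has probability at most $2\exp(-2M(M-1)^2/N^2)$. A union bound shows that $Y\in\{0,\dots,2M\}^\nu$ with probability $1-o(1)$. In that event, $Q(Y)=F(Y)$ is the integer nearest to $\tilde R'+\sum_tu_t\tilde v_t$. Now apply (1). □

### B. Lower Bounds and Optimal Sizes

Let $q$ and $x$ be independent and uniform on $[0,1]^k$, padded with zeros. Write $\chi(z)=\exp(2\pi\sqrt{-1}\,z)$ and $\Gamma=S+|b|+lk$. The next lemma says that low powers of the error are almost uncorrelated with its fractional part.

**Lemma 4.** *For every transformation and all integers $j\ge0$ and $m\ne0$,*
$$\bigl|\mathrm E[\Delta^j\chi(m\Delta)]\bigr|\le\Gamma^j(|m|l)^{-k/2}.$$

*Proof.* It suffices to prove this with all coins fixed. The overlap is an integer, so
$$\chi(m\Delta)=\chi(-mb)\,\chi(-ml\,q^\top x).$$
Let $f,g\in L^2([0,1]^k)$ be extended by zero. The Cauchy–Schwarz inequality and Plancherel's theorem give
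$$\bigl|\mathrm E[f(q)g(x)\chi(-ml\,q^\top x)]\bigr|=\Bigl|\int f(q)\,\hat g(mlq)\,dq\Bigr|\le(|m|l)^{-k/2}\|f\|_2\|g\|_2. \tag{2}$$
Next, $\Delta=\langle U(q),V(x)\rangle$ for
$$U(q)=\bigl(\mathbf 1_{A(q)},\sqrt{|b|},\sqrt l\,q\bigr),\qquad V(x)=\bigl(\mathbf 1_{B(x)},-\operatorname{sgn}(b)\sqrt{|b|},-\sqrt l\,x\bigr).$$
Both vectors have squared norm at most $\Gamma$. Taking $j$-th tensor powers gives $\Delta^j=\sum_\tau f_\tau(q)g_\tau(x)$, with $\sum_\tau f_\tau^2\le\Gamma^j$ and $\sum_\tau g_\tau^2\le\Gamma^j$ pointwise. Apply (2) to each term, and note that $\sum_\tau\|f_\tau\|_2\|g_\tau\|_2\le\Gamma^j$. □

**Lemma 5.** *Under the hypothesis of Fact 1, let $p=\lceil k/4\rceil$. Then some pair satisfies $(\mathrm E|\Delta/l|^p)^{1/p}\ge2^{-22}k^2/S$.*

*Proof.* Put $s=S/k$. Fact 1 gives $2\le l\le2s$ and $\Gamma\le5S$. Let $K=2^{13}$ and $m=\lceil Ks/l\rceil$. Then $Ks\le ml\le2Ks$ and $m\le Ks$.

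In the identity $1=\mathrm E[\chi(-m\Delta)\chi(m\Delta)]$, expand the first factor by Taylor's theorem. With $y=2\pi m\Gamma$, Lemma 4 gives
$$1\le(ml)^{-k/2}\sum_{j<p}\frac{y^j}{j!}+\frac{(2\pi m)^p\,\mathrm E|\Delta|^p}{p!}. \tag{3}$$
Let $\kappa=k/4$. We have $y\ge\kappa$, and $j\le\kappa$ throughout the sum. Hence
$$\sum_{j<p}\frac{y^j}{j!}\le\Bigl(\frac y\kappa\Bigr)^{\kappa}\sum_{j\ge0}\frac{\kappa^j}{j!}=\Bigl(\frac{ey}\kappa\Bigr)^{\kappa}\le(342Ks^2)^\kappa .$$
The first term of (3) is thus at most $(342/K)^{k/4}\le1/2$, so the second is at least $1/2$. Using $p!\ge(p/e)^p$, we obtain
$$(\mathrm E|\Delta/l|^p)^{1/p}\ge\frac p{4\pi e\,ml}\ge\frac{k^2}{32\pi eK\,S}\ge\frac{2^{-22}k^2}S .$$
This expectation averages over pairs, so some pair attains the bound. □

**Theorem 1.** *For all $d\ge k\ge1$ and $0<\varepsilon\le1/4$, with absolute constants,*
$$S_{\rm all}=\Theta(k^2/\varepsilon),\qquad S_{\rm sg}=\Theta(k^{3/2}/\varepsilon).$$

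*Proof.* For the upper bounds, use Lemma 1 with $l=\lceil k/\varepsilon\rceil$ and $l=\lceil\sqrt{k/2}/\varepsilon\rceil$, respectively. For the lower bounds, apply Lemma 5. The $p$-th moment norm of the error is at most $\varepsilon$ in the first case and $O(\varepsilon\sqrt p)$ in the second. □

When $k$ is fixed, Lemma 4 gives the exact worst-case error.

**Theorem 2.** *Fix $d\ge k$ and $\beta\ge1$, and let $r=\lceil k/(2\beta)\rceil$. Among deterministic transformations with base $l\to\infty$ and size at most $l^{\beta+o(1)}$, the error $\sup|\Delta|$ is at least $r/2-o(1)$, and $r/2+o(1)$ is attained. Moreover, as $\varepsilon\to0$,*
$$\frac k2\Bigl\lceil\frac k2\Bigr\rceil-o(1)\ \le\ \varepsilon S_{\rm all}\ \le\ \frac k2\Bigl(\Bigl\lfloor\frac k2\Bigr\rfloor+1\Bigr)+o(1). \tag{4}$$
*For odd $k$, both sides tend to $k(k+1)/4$.*

*Proof.* Since $k/(2r)\le\beta$, Lemma 2 attains $r/2+o(1)$.

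Conversely, suppose that $\sup|\Delta|\le E$ along a sequence with $l\to\infty$, where $E$ is a constant. The pair $q=x=0$ gives $|b|\le S+E$, so $\Gamma\le l^{\beta+o(1)}$. Along a subsequence, the law of $\Delta$ converges weakly to a probability measure $\mu$ on $[-E,E]$. For $0\le j<r$ we have $j\beta<k/2$, so Lemma 4 yields
$$\int t^j\chi(mt)\,d\mu(t)=0\qquad\text{for every integer }m\ne0 .$$
The entire function $\varphi(z)=\int\chi(zt)\,d\mu(t)$ therefore vanishes to order at least $r$ at every non-zero integer. Also, $\varphi(0)=1$ and $|\varphi(z)|\le\exp(2\pi E|\operatorname{Im}z|)$. Jensen's formula on the circle of integer radius $T$ gives
$$2r\sum_{m=1}^T\ln\frac Tm\le\frac1{2\pi}\int_0^{2\pi}2\pi ET|\sin\theta|\,d\theta=4ET .$$
The left side is $2rT(1-o(1))$ as $T\to\infty$. Hence $E\ge r/2$.

For the left side of (4), take an optimal transformation. Theorem 1 and Fact 1 give $l\to\infty$ and $S=O(l)$. The case $\beta=1$ then gives $\varepsilon l\ge\frac12\lceil k/2\rceil-o(1)$, and Fact 1 gives $S\ge l(k-2\varepsilon)$.

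For the right side, use Lemma 2 with $r=\lfloor k/2\rfloor+1$. Then $k/(2r)<1$, so the size is $(1+o(1))lk$. It suffices to take $l=(r/2+o(1))/\varepsilon$. □

The accumulation of error disappears if nothing is required of the tails.

**Theorem 3.** *For fixed $d$, $k$ and $\delta\in(0,1)$, we have $S_\delta=(1+o(1))\,k/(2\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Fact 1 gives $S_\delta\ge(k-2\varepsilon)/(2\varepsilon)$. Lemma 3 with $l=(1/2+o(1))/\varepsilon$ matches this. □

### C. Symmetric Transformations

**Theorem 4.** *For all $d\ge k\ge1$ and $0<\varepsilon\le1/4$, with an absolute implicit constant,*
$$S_{\rm sym}=\bigl(1\pm O(\sqrt{\varepsilon/k})\bigr)\frac{k^2}{16\varepsilon^2}.$$

*Proof.* For the upper bound, round $lx_i$ without bias to an adjacent integer $a$. Then take a uniform $a$-subset of the $l$ tokens of coordinate $i$, independently for each $i$. Given the rounded values $a,a'$ of two vectors, the overlap in this coordinate is hypergeometric. Its mean is $aa'/l$, and its variance is at most $l^2/(16(l-1))$.

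The quantity $aa'/l$ has mean $lq_ix_i$ and lies in an interval of length 2, so its variance is at most 1. For $l\ge2$, the mean squared error is therefore at most $k(l/16+2)/l^2$. Taking $l=\lceil k/(16\varepsilon^2)\rceil+32$ suffices.

For the lower bound, let $x^0,x^{1/2},x^1$ have their first $k$ entries equal to $0,\frac12,1$, respectively, and all other entries zero. Given the shared coins, let $p_0,p_{1/2},p_1$ be their vectors of token inclusion probabilities. Symmetry and the error bound give
$$\bigl|\mathrm E\langle p_y,p_z\rangle-b-lk\,yz\bigr|\le l\varepsilon\qquad\text{for }y,z\in\{0,\tfrac12,1\}.$$
Put $\bar p=(p_0+p_1)/2$. Expanding the squares, we get
$$\mathrm E\|p_1-p_0\|^2\ge l(k-4\varepsilon),\qquad \mathrm E\|p_{1/2}-\bar p\|^2\le4l\varepsilon. \tag{5}$$
Let $g(t)=t(1-t)$, applied entrywise. In each entry, $\min(\bar p,1-\bar p)\ge|p_1-p_0|/2$, and so $g(\bar p)\ge|p_1-p_0|/4$. Since $g$ is 1-Lipschitz on $[0,1]$, (5) implies
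$$\bigl(\mathrm E\|g(p_{1/2})\|^2\bigr)^{1/2}\ge\tfrac14\sqrt{l(k-4\varepsilon)}-2\sqrt{l\varepsilon}. \tag{6}$$
Given the shared coins, let $\Sigma$ be the covariance matrix of the indicator vector of $A(x^{1/2})$. Its diagonal is $g(p_{1/2})$. The overlap of two independent copies has variance
$$\operatorname{tr}\Sigma^2+2p_{1/2}^\top\Sigma\,p_{1/2}\ge\|g(p_{1/2})\|^2 .$$
So the left side of (6) is at most $l\varepsilon$. This gives $l\ge(1-O(\sqrt{\varepsilon/k}))\,k/(16\varepsilon^2)$, and Fact 1 completes the proof. □

## VI. Analytical Comparison

We report no experiments. Table II compares the optimal sizes with what earlier methods give.

**TABLE II: Set size needed for accuracy $\varepsilon$**

| Guarantee | Earlier upper bound | Optimal size | Regime |
|---|---|---|---|
| Symmetric, mean square | $k^2/(4\varepsilon^2)$ [1] | $(1+o(1))k^2/(16\varepsilon^2)$ | $\varepsilon\le1/4$, $\varepsilon/k\to0$ |
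| Worst case | $O(k^2/\varepsilon)$ via [2] | $\Theta(k^2/\varepsilon)$ | $\varepsilon\le1/4$ |
| Worst case, leading term | $k^2/\varepsilon$ via [2] | $(k^2/4+O(k))/\varepsilon$ | $d,k$ fixed, $\varepsilon\to0$ |
| Sub-Gaussian | $O(k^{3/2}/\varepsilon)$ via [2] | $\Theta(k^{3/2}/\varepsilon)$ | $\varepsilon\le1/4$ |
| Failure probability $\delta$ | $O_\delta(k^{3/2}/\varepsilon)$ via [2] | $(1+o(1))k/(2\varepsilon)$ | $d,k,\delta$ fixed, $\varepsilon\to0$ |

Under the worst-case guarantee, a point of maximum overlap is within $2\varepsilon$ of the maximum inner product, for every dataset and query. Under the sub-Gaussian guarantee, a union bound over $n$ points gives a gap of at most $2\varepsilon\sqrt{2\ln(2n/\delta)}$ for a fixed query, with probability $1-\delta$.

These statements concern the transformation alone. A minHash index built on the sets adds its own sampling error. The RESET corrections are small only for very large bases, so the spread transformation is the natural choice at moderate precision.

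## VII. Conclusion

We determined the set size needed to estimate sparse inner products by an affine function of overlap under four guarantees. In the worst case, with sets of size near-linear in the base, one rounding is asymptotically necessary and sufficient for every two coordinates.

Three questions remain open. For even $k$, (4) leaves the leading constant between $k^2/4$ and $k(k+2)/4$. For asymmetric transformations with only a variance guarantee, we know only that the size lies between orders $k/\varepsilon$ and $k^{3/2}/\varepsilon$. Finally, our lower bounds do not cover transformations that preserve only the order of inner products.

## References

[1] X. Zhao, Z. Chen, K. Huang, R. Zhang, B. Zheng, and X. Zhou. Efficient approximate maximum inner product search over sparse vectors. In *ICDE*, 2024.

[2] C. W. Wu. Dither computing: a hybrid deterministic-stochastic computing framework. arXiv:2102.10732, 2021.

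[3] B. R. Gaines. Stochastic computing. In *AFIPS Spring Joint Computer Conference*, 1967.

[4] B. Neyshabur, P. Yadollahpour, Y. Makarychev, R. Salakhutdinov, and N. Srebro. The power of asymmetry in binary hashing. In *NIPS*, 2013.

[5] A. Shrivastava and P. Li. Asymmetric minwise hashing for indexing binary inner products and set containment. In *WWW*, 2015.

[6] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[7] R. Pagh and J. Sivertsen. The space complexity of inner product filters. In *ICDT*, 2020.

[8] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.

[9] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18, 2009.

[10] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Struct. Algorithms*, 34, 2009.

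[11] G. Strang and G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 1973.

[12] T. Blu, P. Thévenaz, and M. Unser. MOMS: maximal-order interpolation of minimal support. *IEEE Trans. Image Process.*, 10, 2001.

[13] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[14] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 20, 1974.

[15] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
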